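# THE VALUE OF GROUP LABELS IN FACTOR REGRESSION WITH MANY SUBPOPULATIONS AND WEAK FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression methods for heterogeneous subpopulations rely on group labels, which are often unavailable. We determine what is lost without them in a Gaussian factor regression model with $p$ predictors, $G$ equally likely groups, $K$ factors per group, independent Gaussian loadings of known strength $\theta$, and a sufficiently sparse shared coefficient. Let $K$ be fixed, $G\to\infty$, and $\log G\ll\theta\ll\sqrt p$. With labels, the group-specific signal can be predicted consistently once the group size is of larger order than $p/\theta^2$. Without labels, and with $a(p/\theta^2)\log G$ observations per group, we find the exact limit of the minimax prediction risk for every $a$ except an explicit critical value $a_K$. Below $a_K$, no method predicts a nonvanishing part of the group-specific signal. At $a_K$ the risk drops discontinuously; for $K=2$, it falls from $1$ to $1-2/e$ at $a=e/2$. The same threshold governs recovery of the groups, for which we find the optimal accuracy. The optimal procedure is an exhaustive search. A global linear model needs at least order $Gp/\theta^2$ observations per group. So does every label-blind polynomial of bounded degree, when the group size is at least $G$.

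*Key words and phrases:* Factor models, heterogeneity, minimax risk, phase transition, prediction, subspace clustering.

## 1. Introduction

Patients with different disease subtypes, or samples from different laboratories, can differ both in how their predictors covary and in how these predictors relate to an outcome. Wang, Li, Shen and Liu (2023) described such data by a factor regression model. Each group has its own latent factors and factor coefficients, while the idiosyncratic components share one covariance matrix and one coefficient vector. They argued that this model predicts better than a global regression that ignores the groups. Other recent methods for labeled subpopulations include those of Mo et al. (2024) and Gu, Liao and Cai (2026).

The question behind this comparison is how much the labels are worth. Wang et al. (2023) compare upper bounds for particular estimators under pervasive factors, which leaves open what the best method without labels could do. Such a method might discover the groups from the predictors, or predict well without discovering them. The question matters in practice because subtypes are often unrecorded, or unknown when a prediction is needed.

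Without labels, the predictors follow a mixture of factor models (Tipping and Bishop (1999)), and finding the groups is noisy subspace clustering. Soltanolkotabi, Elhamifar and Candès (2014) and Heckel and Bölcskei (2015) give sufficient conditions for particular clustering algorithms. For location mixtures with many components, Lesieur et al. (2016) and Banks et al. (2018) study information-theoretic thresholds when the sample size is proportional to the dimension. Miolane (2017) gives exact formulas for matrix estimation at fixed rank in that regime. Barbier, Macris and Rush (2020) and Niles-Weed and Zadik (2020) prove discontinuous transitions for a single sparse spike. These are the closest results we know, and our variational problem is the one suggested by the sparse limit of such formulas. They do not cover a growing number of factor groups, or the prediction risk at a new unlabeled observation.

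In this paper, we answer the question exactly for a Gaussian model with many equally likely groups and weak factors with random loadings. We obtain the limiting minimax risk with labels, with training labels only, and with no labels. The total sample size and the total number of factors may each be far smaller or far larger than $p$. Losing the labels multiplies the required sample size by a factor of order $\log G$, and we find the sharp constant at which learning begins. Restricting attention to a global linear model multiplies it by at least order $G$.

The main difficulty is the lower bound. A divergence calculation measures information only up to $o(\log G)$ per observation, whereas one bit would suffice to predict the sign of a response. We show that, below an explicit factor size, a new observation is asymptotically indistinguishable from pure noise in total variation.

Section 2 introduces the model, and Section 3 describes a procedure that uses no labels. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

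## 2. Motivation and Model Framework

### 2.1. Motivation

Suppose each loading vector has squared length about $\theta$. The inner product of two observations from one group then has signal of order $\theta$ and noise of order $\sqrt p$. When $\theta\ll\sqrt p$, a single pair says almost nothing about common membership. Averaging over $n$ observations known to share a group raises the squared signal-to-noise ratio to

$$\tau=n\theta^2/p. \tag{2.1}$$

Without labels, we must also decide which observations to average, and assigning one observation to a group costs $\log G$ units of information. Only observations with large factors repay this cost. Discarding the others weakens the average, which in turn raises the required factor size. This feedback produces the transition below.

### 2.2. Factor model framework

We use the centered model of Wang et al. (2023):

$$x_i=\Lambda_{g_i}'f_i+u_i,\qquad y_i=f_i'\gamma_{g_i}+u_i'\beta+\epsilon_i,\qquad i=0,1,\dots,N. \tag{2.2}$$

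The label $g_i$ is uniform on $[G]=\{1,\dots,G\}$, and $f_i\sim\mathcal N(0,I_K)$, $u_i\sim\mathcal N(0,\Sigma_u)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$. These variables are all independent. The training data are $X\in\mathbb R^{N\times p}$ and $Y\in\mathbb R^N$, and $i=0$ is the test observation. The average group size is $n=N/G$.

The excess risk of a predictor $\hat y$ is $\mathbb E(\hat y-y_0)^2-\sigma^2$. We compare four minimax excess risks over the parameter space of Section 4.1:

- $R_{\rm lab}$: the predictor uses $(X,Y,x_0)$ and all labels, including $g_0$.
- $R_{\rm train}$: it uses $(X,Y,x_0)$ and the training labels.
- $R_{\rm blind}$: it uses $(X,Y,x_0)$ only.
- $R_{\rm glob}$: it has the form $x_0'b$, where $b$ is any function of the labeled training sample.

The numbers $G$, $K$, $\theta$ and the bounds defining the parameter space are known.

## 3. Model Estimation and Prediction

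Put $L=\log G$ and $\omega=\theta/p$, and fix a small $\eta>0$. Let $s$ bound the sparsity of $\beta$, and let $\rho=(G+s\log p)/N$. We reserve $N_1=\lceil N\sqrt\rho\rceil$ observations for Section 3.3. This is a vanishing fraction under our assumptions, so we continue to write $N$ and $X$ for the remaining main sample.

### 3.1. Factor model estimation

A *candidate* $c$ assigns each observation a cluster $h_i\in\{0,1,\dots,G\}$ and a score $v_i\in L^{-1}\mathbb Z^K$ with $\|v_i\|\le L$. The value $h_i=0$ means that the observation is discarded. For $h\ge1$, let $V_h\in\mathbb R^{N\times K}$ have rows $v_i'1\{h_i=h\}$. We require that cluster $h$ have at most $2n$ members and that $\|V_h\|_F^2\le2Kn$.

Let $Z_c=\sum_{h\ge1}V_hV_h'$ and $H=XX'-N^{-1}{\rm tr}(XX')I$. We choose the candidate that maximizes

$$\mathcal S(c)=\frac\omega2\langle H,Z_c\rangle-\frac{p\omega^2}4\|Z_c\|_F^2-(1+\eta)L\,\#\{i:h_i\ne0\}. \tag{3.1}$$

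### 3.2. Factor scores of a new observation

Using the selected matrices $V_h$, define

$$z_h(x)=\frac{V_h'Xx}{\theta\sqrt n\,\max(\|V_h\|,\sqrt{\eta n})}.$$

Let $\hat h(x)$ maximize $\|z_h(x)\|$, and put

$$z(x)=z_{\hat h(x)}(x)\,1\{\|z_{\hat h(x)}(x)\|^2>2(1+\eta)L/\tau\}. \tag{3.2}$$

### 3.3. Estimation of regression coefficients and prediction

Consider the functions

$$x\mapsto x'\alpha+w_{\hat h(x)}'z(x). \tag{3.3}$$

Here $\alpha$ ranges over a minimal $\rho$-net of the allowed values of $\beta$. Each $w_h$ ranges over a minimal $\rho$-net of the ball of radius $\eta^{-1/2}$ in $\mathbb R^K$. We clip these functions and the reserved responses to $[-1/\eta,1/\eta]$. We then predict with the clipped function that has the smallest squared error on the reserved sample.

## 4. Theoretical Properties

Theorems 1 and 2 give the exact limits for prediction and clustering. Theorem 3 treats group-specific and global linear models, and Theorem 4 treats polynomial predictors.

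We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle={\rm tr}(A'B)$. Let $S_k(t)=\mathbb P(\chi_k^2>t)$, and let $e_1$ be the first coordinate vector.

**Definition 1.** The critical value is

$$a_K=\min_{t\ge0}\frac{4S_K(t)}{K\,S_{K+2}(t)^2}. \tag{4.1}$$

For $a<a_K$, set $q(a)=0$. For $a>a_K$, let $q(a)$ be the largest solution of

$$q=S_{K+2}\Big(\frac2{aq}\Big). \tag{4.2}$$

In both cases, put $t(a)=2/\{aq(a)\}\in(0,\infty]$.

### 4.1. Exact risks with and without labels

**Assumption 1.** The number $K$ is fixed. The entries of $\Lambda_1,\dots,\Lambda_G\in\mathbb R^{K\times p}$ are independent $\mathcal N(0,\theta/p)$ variables, independent of everything else. Risks are averaged over them.

**Assumption 2.** For a fixed $M\ge1$, the unknown parameters satisfy $\|\Sigma_u\|\le M$, ${\rm tr}(\Sigma_u^2)\le p$, $\max_g\|\gamma_g\|\le1$, $\|\beta\|\le M$ and $\sigma\le M$. The vector $\beta$ has at most $s$ nonzero entries.

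**Assumption 3.** We have $G\to\infty$, $\log G=o(\theta)$, $\theta=o(\sqrt p)$, $s\log p=o(N)$, and $\tau/\log G\to a\in(0,\infty)$.

Assumption 1 puts the loading spaces in general position. Assumption 2 fixes the scales, so that failing to predict $f_0'\gamma_{g_0}$ costs at most one. It does not require $\Sigma_u$ to be sparse. Assumption 3 allows $\theta=p^\kappa$ for every $0<\kappa<1/2$, with $G$ growing arbitrarily slowly or faster than any power of $p$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Then:*

*(a) $R_{\rm lab}\to0$.*

*(b) $R_{\rm train}\to1-S_{K+2}(2/a)$.*

*(c) If $a\ne a_K$, then $R_{\rm blind}\to1-q(a)$. The procedure of Section 3 attains this limit up to an error that vanishes as $\eta\to0$.*

With training labels, the risk decreases continuously from $a=0$. Without them, it stays at one until $a_K$ and then jumps, because $q(a)$ is bounded away from zero for $a>a_K$. In (b), a test observation is compared with whole groups. In (c), it can be compared only with their recoverable parts, which carry a fraction $q$ of the factor variance. This replaces $a$ by $aq$ and gives (4.2).

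For $K=2$, we have $S_2(2z)=e^{-z}$ and $S_4(2z)=(1+z)e^{-z}$. The minimum in (4.1) is attained at $z=1$, so $a_2=e/2$. There the label-blind risk falls from $1$ to $1-2/e\approx0.26$, while the risk with training labels is about $0.17$.

Next, define the accuracy of $\hat g\in[G]^N$ as $\max_\pi N^{-1}\#\{i:\pi(\hat g_i)=g_i\}$, where $\pi$ ranges over permutations of $[G]$. Let $\mathcal A$ be the largest worst-case expected accuracy of a function of $(X,Y)$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $a\ne a_K$. Then $\mathcal A\to S_K\{t(a)\}$.*

Thus $a_K$ is also the sharp threshold for subspace clustering in this model. For $K=2$, the optimal accuracy jumps from $0$ to $1/e$.

### 4.2. Group-specific and global models

Let $b_g=(n\theta)^{-1}\sum_{i\ge1:\,g_i=g}y_ix_i$. The sum $b=\sum_gb_g=X'Y/(n\theta)$ does not use the labels.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $1\le\theta\le p$. There are constants $c,C>0$, depending only on $K$ and $M$, such that:*

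*(a) The heterogeneous term is predicted with errors*

$$\mathbb E(x_0'b_{g_0}-f_0'\gamma_{g_0})^2\le C\Big(\frac1n+\frac1\tau+\frac1\theta\Big),$$

$$\mathbb E(x_0'b-f_0'\gamma_{g_0})^2\le C\Big(\frac1n+\frac G\tau+\frac G\theta+\frac{G^2}{\theta^2}\Big).$$

*(b) $R_{\rm lab}\ge ce^{-2\tau}$ and $R_{\rm glob}\ge G/\{G+\min(\tau,\theta)\}$.*

**Corollary 1.** *Under the assumptions of Theorem 3, let $s=0$ and $n,\theta\to\infty$. Then $R_{\rm lab}\to0$ if and only if $\tau\to\infty$, and $R_{\rm glob}\to0$ if and only if $\min(\tau,\theta)/G\to\infty$.*

For pervasive factors, $\theta=p$, a global linear model therefore captures the heterogeneous term whenever $n\to\infty$ and $G=o(p)$. The pooled sample is itself a factor model, with $GK$ factors, and linear prediction in such models is studied by Bunea, Strimas-Mackey and Wegkamp (2022). Under Assumption 3, in contrast, the global model captures none of this term.

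### 4.3. Polynomial predictors

**Theorem 4.** *Suppose Assumption 1 holds, with $\Sigma_u=I$, $\beta=0$ and $\gamma_g=e_1$ for all $g$. Let $\hat y$ be a polynomial of degree at most $D$ in $(X,x_0)$, whose coefficients are arbitrary functions of $Y$. There is a constant $C$, depending only on $K$, such that the excess risk of $\hat y$ is at least*

$$1-\frac{CD^6\tau}{\min(n,G)}.$$

Under Assumption 3, polynomials with $D^6\log G=o(\min(n,G))$ thus predict nothing, however large $a$ is. With labels, the quadratic $x_0'b_{g_0}$ is consistent in the same setting. This is evidence that the search in (3.1) cannot be made efficient when $n$ and $G$ are both large. It is not a proof for all algorithms.

## 5. Conclusion

For many subpopulations with weak factors and Gaussian loadings, three group sizes govern prediction. Labels make it possible at order $p/\theta^2$. Without labels, it starts abruptly at $a_K(p/\theta^2)\log G$. A global linear model needs at least order $Gp/\theta^2$.

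The exact limits assume Gaussian variables, equal group probabilities and a common factor strength. We have not treated the point $a=a_K$, or the label-blind risk outside $\log G\ll\theta\ll\sqrt p$.

## Supplementary Material

### S1. Preliminaries

Assumptions 1–3 hold in Sections S1–S3. They give $p\omega^2=\tau/n$ and

$$n/L\to\infty,\qquad n\omega\to0,\qquad p\omega^2\to0,\qquad nL/p\to0.$$

We use a standard consequence of the Hanson–Wright inequality and a net argument (Vershynin (2018)). If $U$ has $k$ independent $\mathcal N(0,\Sigma)$ rows, then with probability at least $1-2e^{-x}$,

$$\|UU'-{\rm tr}(\Sigma)I\|\le C\{\|\Sigma\|_F\sqrt{k+x}+\|\Sigma\|(k+x)\}. \tag{S.1}$$

Write $\mu_i=\Lambda_{g_i}'f_i$, $I_g=\{i\ge1:g_i=g\}$ and $C_T=\sum_{i\in T}f_if_i'$. Let $F$ collect the training factors, let $F_g$ have rows $f_i'1\{g_i=g\}$, and put $Z=\sum_gF_gF_g'$. For a matrix $A$ indexed by observations, $A^\circ$ keeps the entries with $g_i=g_j$ and sets the others to zero.

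A labeling is *regular* if each of its classes $T$ satisfies $|T|\le C_0n$ and ${\rm tr}\,C_T\le C_0n$, where $C_0$ is a large constant. Since $n/L\to\infty$, Bernstein's inequality shows that the true labeling is regular with probability tending to one.

Given a second labeling $(h_i)$, a *cell* is a set $T_{gh}=\{i:g_i=g,\ h_i=h\}$ with $h\ge1$. It is *heavy* if ${\rm tr}\,C_{T_{gh}}\ge n/\sqrt L$, and *light* otherwise. Let $T_g$ be the union of the heavy cells in $I_g$. If the true labeling is regular, each group has at most $r=\lceil C_0\sqrt L\rceil$ heavy cells, and

$$\sum_{h:\,T_{gh}\text{ light}}\|C_{T_{gh}}\|_F^2\le\frac{C_0n^2}{\sqrt L},\qquad \sum_{h:\,T_{gh}\text{ heavy}}\|C_{T_{gh}}\|_F^2\le\|C_{T_g}\|_F^2. \tag{S.2}$$

For $K\times K$ matrices $Q\succeq0$, define

$$\phi_Q(f)=\tfrac a2f'Qf-1,\qquad\Psi(Q)=\mathbb E\,\phi_Q(f)_+-\tfrac a4\|Q\|_F^2,\qquad\Phi=\max_Q\Psi(Q).$$

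The function $\phi_Q(f)$ is Lipschitz in $Q$ with constant $a\|f\|^2/2$. Hence the within-group averages used below converge in mean, uniformly over bounded $Q$.

**Lemma 1.** *For $a\ne a_K$, the unique maximizer of $\Psi$ is $q(a)I$, and $\Phi=aKq(a)^2/4-S_K\{t(a)\}$. On $(a_K,\infty)$, the function $q$ is continuous and bounded away from zero.*

*Proof.* By rotation invariance, take $Q={\rm diag}(q_1,\dots,q_K)$. Then $f'Qf$ is an average of the numbers $q_k\|f\|^2$ with weights $f_k^2/\|f\|^2$. These weights have mean $1/K$ and are independent of $\|f\|$. Jensen's inequality gives $\Psi(Q)\le K^{-1}\sum_k\Psi(q_kI)$. If the $q_k$ are not all equal, the inequality is strict, because the numbers $q_k\|f\|^2$ lie on both sides of $2/a$ with positive probability.

It remains to maximize $\psi(q)=\Psi(qI)$. Since $\mathbb E[ff'1\{\|f\|^2>t\}]=S_{K+2}(t)I$,

$$\psi(q)=\max_{0\le t\le\infty}\{aKqS_{K+2}(t)/2-S_K(t)\}-aKq^2/4,$$

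with the maximum at $t=2/(aq)$. Maximizing over $q$ for fixed $t$ gives $aKS_{K+2}(t)^2/4-S_K(t)$. If $a<a_K$, this is negative for every finite $t$, so $q=0$ is the only maximizer.

If $a>a_K$, the maximum is positive. The derivative $\psi'(q)$ has the sign of $tS_{K+2}(t)-2/a$ at $t=2/(aq)$. The function $tS_{K+2}(t)$ is strictly log-concave and vanishes at zero and infinity. So $\psi'$ has signs $-,+,-$, and the maximizer is the largest root of (4.2). The corresponding $t$ lies below the mode of $tS_{K+2}(t)$, which gives the last assertion. ∎

### S2. Impossibility parts of Theorems 1 and 2

Take $\Sigma_u=I$, $\beta=0$ and $\gamma_g=e_1$, and reveal $F$ to the statistician. The responses then add only independent noise. Let $\mathcal D=(F,X)$ and $\varphi=\mathcal N(0,I_p)$, and let $P_0$ be the law of a matrix with independent standard normal entries. Define

$$\Delta(v)=\mathbb E\,{\rm KL}(P_{x_0\mid\mathcal D,f_0=v}\,\|\,\varphi).$$

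**Lemma 2.** *Let $a\ne a_K$ and $\|v\|^2\le t'<t(a)$. For a sufficiently small fixed $\delta>0$, append $J=\lfloor\delta N\rfloor$ observations with factor $v$ and independent uniform labels. Draw a labeling $\tilde g$ from the posterior given all factors and predictors. Let $N_*(g,\tilde g)$ count the observations with $\|f_i\|^2\le t'$ that lie in heavy cells. Then $\Delta(v)=o(L)$ and $\mathbb EN_*=o(N)$.*

*Proof.* Let $\mathcal K_j=\mathbb E\,{\rm KL}(P_{X\mid F}\|P_0)$ when $j$ observations are appended.

*Step 1: a lower bound.* Keep only the set $T$ of original observations with $\|f_i\|^2>t(a)$. Their labels have entropy $|T|L$. Given the labels, the columns of $X$ are independent $\mathcal N(0,I+\omega Z)$. Data processing gives

$$\mathcal K_0\ge\frac p2\sum_g\mathbb E\{\omega\,{\rm tr}\,C_{T\cap I_g}-\log\det(I+\omega C_{T\cap I_g})\}-L\,\mathbb E|T|.$$

Here $C_{T\cap I_g}/n\to q(a)I$ in probability and $n\omega\to0$. By Fatou's lemma and Lemma 1, $\mathcal K_0\ge NL\{\Phi-o(1)\}$.

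By the chain rule and convexity, each increment $\mathcal K_{j+1}-\mathcal K_j$ is at least $\Delta(v)$. (Increments in the sample size are used similarly by Reeves and Pfister (2019).) Therefore

$$\mathcal K_J\ge NL\Phi+J\Delta(v)-o(NL). \tag{S.3}$$

*Step 2: a tilted likelihood.* From now on, $X$ includes the appended rows. Let $\ell_{\tilde g}$ be the density of $X$ given $(F,\tilde g)$ relative to $P_0$. Let ${\rm av}_{\tilde g}$ denote the uniform average over labelings, and set

$$\mathcal T=\mathbb E\Big[1\{g\text{ regular}\}\log{\rm av}_{\tilde g}\big(1\{\tilde g\text{ regular}\}\,\ell_{\tilde g}(X)\,e^{\delta LN_*(g,\tilde g)}\big)\Big].$$

Split $P_{X\mid F}$ according to regularity and use convexity of the divergence. The irregular part contributes at most $\mathbb E[1\{g\text{ irregular}\}p\omega^2\|Z\|_F^2/4]$. This is $o(NL)$, because $\|Z\|_F^2/(Gn^2)$ has a bounded second moment. Normalizing the regular part costs at most $\max_\pi\pi\log(1/\pi)<1$.

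Thus $\mathcal T$ without its exponential factor is at least $\mathcal K_J-o(NL)$. Apply Jensen's inequality to the posterior restricted to regular labelings. A posterior draw is regular with probability tending to one, and $N_*\le2N$, so

$$\mathcal T\ge\mathcal K_J+\delta L\,\mathbb EN_*-o(NL). \tag{S.4}$$

*Step 3: separating the noise within and between groups.* Fix $F$ and regular $g,\tilde g$. Let $\tilde Z$ be the matrix $Z$ for $\tilde g$, and put

$$B=\omega\tilde Z(I+\omega\tilde Z)^{-1},\qquad A=B-B^\circ,\qquad W=XX'-p(I+\omega Z).$$

We have $\log\ell_{\tilde g}=\frac12\langle B,XX'\rangle+\frac p2\log\det(I-B)$ and ${\rm tr}B+\log\det(I-B)\le-\|B\|_F^2/2$. Hence

$$\log\ell_{\tilde g}\le\Big\{\frac{p\omega}2\langle B^\circ,Z\rangle-\frac p4\|B^\circ\|_F^2\Big\}+\frac12\langle B^\circ,W\rangle+\Big\{\frac12\langle A,W\rangle-\frac p4\|A\|_F^2\Big\}.$$

The matrix $B^\circ$ is supported on pairs in a common cell. Completing the square bounds the first term by $(\tau/4n)\sum_{g,h}\|C_{T_{gh}}\|_F^2$.

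Since $B^\circ\succeq0$ and $B_{ii}\le\omega\|f_i\|^2$, the second term is at most $C_0n\omega\sum_g\|W_{I_g\times I_g}\|$. This bound does not depend on $\tilde g$. By (S.1), its mean is $O(N\omega\sqrt{pn})=O(N\sqrt\tau)=o(NL)$.

For the third term, $\|A\|$ and $\|\omega Z\|$ are $O(n\omega)$. The Gaussian determinant formula gives

$$\log\mathbb E_Xe^{\langle A,W\rangle/2}\le\{1+O(n\omega)\}\,p\|A\|_F^2/4.$$

Since $p\|A\|_F^2=O(NL)$, the exponential of the third term has mean at most $e^{o(NL)}$, uniformly in $\tilde g$. Jensen's inequality in $X$ now yields

$$\mathcal T\le\mathbb E\Big[1\{g\text{ regular}\}\log{\rm av}_{\tilde g}\exp\Big(\frac\tau{4n}\sum_{g,h}\|C_{T_{gh}}\|_F^2+\delta LN_*\Big)\Big]+o(NL).$$

*Step 4: counting.* The last average factorizes over the true groups. A given $T\subset I_g$ receives at most $r$ distinct labels with probability at most $G^r(r/G)^{|T|}$, and there are at most $2^{C_0n}$ such sets. By (S.2), the logarithm of the factor for group $g$ is at most

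$$\max_{T\subset I_g}\Big\{\frac\tau{4n}\|C_T\|_F^2-L\sum_{i\in T}(1-\delta1\{\|f_i\|^2\le t'\})\Big\}+o(nL).$$

Put $\phi^\delta_Q(f)=(\phi_Q(f)+\delta1\{\|f\|^2\le t'\})_+$. Taking $Q=C_T/n$ bounds this expression by

$$nL\max_{Q\succeq0,\ \|Q\|_F\le C_0}\Big\{\frac1n\sum_{i\in I_g}\phi^\delta_Q(f_i)-\frac a4\|Q\|_F^2\Big\}+o(nL).$$

The function in braces converges uniformly in mean to $\mathbb E\phi_Q^\delta(f)+\delta\phi_Q^\delta(v)-a\|Q\|_F^2/4$. Since $aq(a)t'<2$, this limit equals $\Psi$ on a fixed neighborhood of $q(a)I$ for all small $\delta$. Elsewhere, it exceeds $\Psi$ by at most $C\delta$. By Lemma 1, its maximum is $\Phi$ when $\delta$ is small.

Thus $\mathcal T\le NL\Phi+o(NL)$. Together with (S.3) and (S.4), this gives $J\Delta(v)+\delta L\,\mathbb EN_*=o(NL)$. ∎

We next strengthen the bound $\Delta(v)=o(L)$ to convergence in total variation. We need an elementary fact.

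**Lemma 3.** *Let $\mathcal L=dP/dP'>0$. Suppose that, under $P$, $\mathcal L\le\{1+o_P(1)\}\mathcal L'+o_P(1)$, where $\mathcal L'\ge0$ may depend on latent variables and $\mathbb E\mathcal L'\le1+o(1)$. Then ${\rm TV}(P,P')\to0$.*

*Proof.* Bounded convergence gives $\mathbb E\min(\mathcal L,3)\le1+o(1)$, and $\mathbb E\mathcal L^{-1}=1$. The function $\min(x,3)+1/x-2$ is nonnegative, and is bounded away from zero outside each neighborhood of one. So $\mathcal L\to1$ in probability, and ${\rm TV}(P,P')=\mathbb E(1-1/\mathcal L)_+\to0$. ∎

Let $\mathcal D_+$ consist of $\mathcal D$ and the training labels. Fix $v$, and put $\nu=\omega\|v\|^2$ and $m_g=\mathbb E(\Lambda_g'v\mid\mathcal D_+)$. Given $F$ and the labels, Gaussian conditioning shows that the $m_g$ are independent, with

$$m_g\sim\mathcal N(0,c_gI),\qquad c_g=\omega^2v'C_{I_g}(I+\omega C_{I_g})^{-1}v\le\min(\nu,\ \omega^2v'C_{I_g}v). \tag{S.5}$$

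The posterior covariance of $\Lambda_g'v$ is $(\nu-c_g)I$.

**Lemma 4.** *If $a\ne a_K$ and $\|v\|^2<t(a)$, then $\mathbb E\,{\rm TV}(P_{x_0\mid\mathcal D,f_0=v},\varphi)\to0$.*

*Proof.* Fix $f_0=v$ and write $\mu=\mu_0$.

*Step 1: posterior overlaps are $o(L)$.* Choose $\lambda>0$ with $(1+\lambda^2)\|v\|^2<t(a)$. Let $x^*=\lambda\mu+u^*$, with new standard normal noise $u^*$. A rotation turns $(x_0,x^*)$ into an observation with factor $\sqrt{1+\lambda^2}\,v$ and an independent noise vector. The chain rule and Lemma 2 give

$$\mathbb E\,{\rm KL}(P_{x^*\mid\mathcal D,x_0}\|\varphi)\le\Delta(\sqrt{1+\lambda^2}\,v)=o(L).$$

Let $\Gamma=\mathbb E(\mu\mu'\mid\mathcal D,x_0)$ and $k(x)=(x'\Gamma x-{\rm tr}\,\Gamma)/(4\|\Gamma\|_F)$. Then $\log\int e^k\,d\varphi\le1/8$, while $k(x^*)$ has conditional mean $\lambda^2\|\Gamma\|_F/4$. The variational formula for the divergence gives $\mathbb E\|\Gamma\|_F=o(L)$.

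If $\tilde\mu$ is a posterior draw given $(\mathcal D,x_0)$, then $\mu'\tilde\mu$ has conditional second moment $\|\Gamma\|_F^2$. Hence $\mu'\tilde\mu=o_P(L)$.

*Step 2: truncation.* The likelihood ratio of interest is

$$\mathcal L=\int\exp(\tilde\mu'x_0-\|\tilde\mu\|^2/2)\,P_{\mu\mid\mathcal D}(d\tilde\mu).$$

For a small fixed $\delta>0$, let $\mathcal L'$ be this integral restricted to $|\mu'\tilde\mu|\le\delta L$. Step 1 says that $\mathcal L'/\mathcal L\to1$ in probability. Integrating out $u_0$ gives

$$\mathbb E\mathcal L'=\mathbb E[e^\xi1\{|\xi|\le\delta L\}],$$

where $\xi$ is the inner product of two independent draws from $P_{\mu\mid\mathcal D}$.

As in Bandeira et al. (2022), we compare this truncated exponential with a Taylor polynomial. Let $d$ be the even integer in $[10\delta L,10\delta L+2)$. The Taylor polynomial of $e^x$ of degree $d$ is nonnegative, and it is within $o(1)$ of $e^x$ on $[-\delta L,\delta L]$. Therefore

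$$\mathbb E\mathcal L'\le\sum_{j\le d}\mathbb E\xi^j/j!+o(1).$$

*Step 3: revealing the labels.* Each moment $\mathbb E\xi^j=\mathbb E\|\mathbb E(\mu^{\otimes j}\mid\mathcal D)\|_F^2$ can only increase if $\mathcal D$ is replaced by $\mathcal D_+$. Make this replacement. The two draws have independent uniform test labels.

If these labels differ, the draws are independent $\mathcal N(0,\nu I)$ vectors. Their contribution is at most $(1-\nu^2)^{-p/2}=1+o(1)$.

The labels agree with probability $1/G$. If both equal $g$, the moments of $\xi$ are still nonnegative, so the Taylor sum is at most $\delta^{-d}\mathbb Ee^{\delta\xi}$. Given $F$ and the labels, the coordinate pairs are independent and normal, with variances $\nu$ and covariance $c_g$. By (S.5),

$$\mathbb Ee^{\delta\xi}=\mathbb E\{(1-\delta c_g)^2-\delta^2\nu^2\}^{-p/2}\le e^{p\nu^2}\,\mathbb E\exp\{2\delta(\tau/n)\,v'C_{I_g}v\}\le2e^{C\delta L}.$$

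The last step uses $\tau/n\to0$ and $\mathbb E\exp(x\,v'C_{I_g}v)\le e^{Cxn}$ for small $x\ge0$. This case contributes at most $2G^{-1}\delta^{-d}e^{C\delta L}$, which tends to zero for small $\delta$. Lemma 3 completes the proof. ∎

*Lower bound in Theorem 1(c).* Let $P_v$ be the law of the available data given $f_0=v$. Every predictor satisfies

$$\mathbb E_v(\hat y-v_1)^2+\mathbb E_{-v}(\hat y+v_1)^2\ge2v_1^2\{1-{\rm TV}(P_v,P_{-v})\}. \tag{S.6}$$

Integrate over $v$, and apply Lemma 4 and Fatou's lemma. The limiting risk is at least $\mathbb E[f_{01}^21\{\|f_0\|^2<t(a)\}]=1-q(a)$. ∎

*Lower bound in Theorem 1(b).* Let $a\|v\|^2<2$. Given $(\mathcal D_+,g_0)$ and $f_0=v$, the law of $x_0$ is within $O(\nu\sqrt p)=o(1)$ of $\mathcal N(m_{g_0},I)$ in total variation. After this replacement, the likelihood ratio is

$$G^{-1}\sum_h\exp(m_h'x_0-\|m_h\|^2/2).$$

By (S.5), $\|m_{g_0}\|^2=\{a\|v\|^2+o_P(1)\}L$, so the term $h=g_0$ is $o_P(1)$. The other terms have total mean at most $(1-\nu^2)^{-p/2}=1+o(1)$. Lemma 3 and (S.6) give the bound $1-S_{K+2}(2/a)$. ∎

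*Upper bound in Theorem 2.* Give the statistician the enlarged data of Lemma 2, with $v=0$. Let $P_{ij}$ be the posterior probability that $g_i=g_j$. Fix $\zeta>0$, and let $\mathcal J=\{i\le N:\zeta\le\|f_i\|^2\le t'\}$.

The sum $\mathbb E\sum_{i,j\in\mathcal J}P_{ij}^2$ is the expected number of pairs from $\mathcal J$ in a common cell. For regular $g$, that number is at most $C_0nN_*+Nn/(\zeta\sqrt L)$. Irregular $g$ contribute $o(nN)$, since $\sum_g|I_g|^2/(nN)$ has a bounded second moment. Lemma 2 shows that the sum is $o(nN)$.

Now take any $\hat g$ and a large constant $k$. At most $G/k$ of its clusters have more than $kn$ members. For regular $g$, they contain at most $C_0N/k$ correctly labeled observations. Let $n_h$ count the correctly labeled members of $\mathcal J$ in a remaining cluster $h$. These clusters contain at most $knN$ pairs, so Cauchy–Schwarz gives

$$\mathbb E\sum_hn_h^2\le(knN)^{1/2}\Big(\mathbb E\sum_{i,j\in\mathcal J}P_{ij}^2\Big)^{1/2}=o(nN).$$

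Hence $\mathbb E\sum_hn_h\le\{G\cdot o(nN)\}^{1/2}=o(N)$. The expected accuracy is at most $1-\mathbb P(\zeta\le\chi_K^2\le t')+C_0/k+o(1)$. Let $k\to\infty$, $\zeta\to0$ and $t'\uparrow t(a)$. ∎

### S3. Attainability parts of Theorems 1 and 2

Fix any sequence of parameters satisfying Assumption 2. Write $X=\Xi+U$, where $\Xi$ has rows $\mu_i'$. With probability tending to one, all groups satisfy $|I_g|\le2n$ and ${\rm tr}\,C_{I_g}\le2Kn$. By (S.1) and a union bound, we also have

$$\max_{E\subset[G],\ |E|\le2n+1}\|\theta^{-1}\Lambda_E\Lambda_E'-I\|\le C\sqrt{nL/p}=o(1), \tag{S.7}$$

where $\Lambda_E$ stacks the loadings of the groups in $E$. We work on these events.

**Lemma 5.** *Suppose $\bar a=a/(1+\eta)>a_K$, and put $q=q(\bar a)$ and $t=t(\bar a)$. Call $T_g^*=\{i\in I_g:\|f_i\|^2>t\}$ the core of group $g$. For the maximizer of (3.1), there are clusters $h(g)$ and orthogonal matrices $O_g$ such that, for $g=g_0$,*

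$$\frac{\|V_{h(g)}\|^2}n\to q,\qquad\frac{V_{h(g)}'F_g}n-qO_g\to0,\qquad\max_{h\ne h(g)}\frac{\|V_h'F_g\|}n\to0 \tag{S.8}$$

*in probability. Cluster $h(g)$ contains all but $o_P(n)$ members of $T_g^*$, and the rows of $V_{h(g)}$ outside $I_g$ have total squared norm $o_P(n)$.*

*Proof. Step 1: expansion of the criterion.* All bounds in this step are uniform over candidates. Each $V_h$ meets at most $2n$ groups, so (S.7) gives

$$\langle\Xi\Xi',Z_c\rangle=\{1+o(1)\}\theta\langle Z,Z_c\rangle,\qquad\langle Z,Z_c\rangle=O(nN).$$

Given $\Xi$, the cross term $\omega\langle U,Z_c\Xi\rangle$ is normal. Its variance is at most $M\omega^2\|Z_c\|\langle\Xi\Xi',Z_c\rangle=O(n\omega NL)$. There are at most $e^{2NL}$ candidates, so its largest absolute value is $o_P(NL)$.

The centering in $H$ differs from ${\rm tr}\,\Sigma_u$ by $O_P(\sqrt p)$, which changes the criterion by $o_P(N)$. Put $W=UU'-{\rm tr}(\Sigma_u)I$. By (S.1),

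$$\omega|\langle W,Z_c^\circ\rangle|\le\omega\max_g\|W_{I_g\times I_g}\|\,{\rm tr}Z_c=O_P(N\sqrt\tau).$$

Writing $A_c=Z_c-Z_c^\circ$, we obtain

$$\mathcal S(c)=\frac\tau{4n}\{2\langle Z,Z_c\rangle-\|Z_c\|_F^2\}+\frac\omega2\langle W,A_c\rangle-(1+\eta)L\,\#\{i:h_i\ne0\}+o_P(NL). \tag{S.9}$$

*Step 2: noise between groups.* Let $\lambda=1/(1+\eta)$. Since ${\rm tr}\,\Sigma_u^2\le p$ and $\omega\|\Sigma_u\|\|A_c\|=O(n\omega)$,

$$\log\mathbb E_U\exp(\lambda\omega\langle W,A_c\rangle/2)\le\lambda^2\frac\tau{4n}\|A_c\|_F^2+o(NL).$$

Let $k(c)$ count the retained observations in light cells. A candidate with $k(c)=k$ is specified by four pieces of information:

1. the heavy clusters of each group;
2. for each observation, whether it is discarded, lies in a light cell, or lies in a specified heavy cell;
3. the clusters of the $k$ observations in light cells;
4. the scores.

The number of such candidates is thus at most

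$$(G+1)^{rG}(r+2)^NG^k(3L^2)^{KN}=e^{kL+o(NL)}.$$

Chernoff's inequality and a union bound give, simultaneously for all $c$,

$$\frac\omega2\langle W,A_c\rangle\le\lambda\frac\tau{4n}\|A_c\|_F^2+(1+\eta)Lk(c)+o_P(NL).$$

Let $Z_T$ be $Z$ restricted to $\bigcup_gT_g\times T_g$. By (S.2) and Cauchy–Schwarz, $\langle Z,Z_c\rangle=\langle Z_T,Z_c^\circ\rangle+o(Gn^2)$. Substituting in (S.9) and completing the square gives

$$\mathcal S(c)\le(1+\eta)nL\sum_g\Big\{\frac{\bar a}4\|Q_g\|_F^2-\frac{|T_g|}n\Big\}-(1-\lambda)\frac\tau{4n}\|Z_c-Z_T\|_F^2+o_P(NL), \tag{S.10}$$

where $Q_g=C_{T_g}/n$.

*Step 3: comparison with the cores.* In this step, define $\phi_Q$, $\Psi$ and $\Phi$ with $\bar a$ in place of $a$. Consider the candidate whose clusters are the cores. Its scores are the true factors rounded toward zero, or zero if their norm exceeds $L$. It is feasible and has $A_c=0$. By (S.9) and Lemma 1, its criterion is $(1+\eta)NL\Phi+o_P(NL)$.

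Let $\Psi_g$ be $\Psi$ with the expectation replaced by $n^{-1}\sum_{i\in I_g}$. The term in braces in (S.10) equals $\Psi_g(Q_g)-d_g$, where

$$d_g=\frac1n\sum_{i\in T_g\triangle\{j\in I_g:\ \phi_{Q_g}(f_j)>0\}}|\phi_{Q_g}(f_i)|.$$

The functions $\Psi_g$ converge uniformly in mean to $\Psi$. Hence the maximizer satisfies

$$\frac1G\sum_g\{\Phi-\Psi(Q_g)+d_g\}+\frac{\|Z_c-Z_T\|_F^2}{Gn^2}=o_P(1).$$

All terms are nonnegative. Take $g=g_0$, which is uniform and independent of the sample. Lemma 1 gives $Q_g\to qI$, and $d_g\to0$, in probability. Since $\|f\|^2$ has no atom at $t$, it follows that $|T_g\triangle T_g^*|=o_P(n)$. By Cauchy–Schwarz, any $o_P(n)$ members of $I_g$ carry total squared factor norm $o_P(n)$.

Let $F^*$ be $F_g$ restricted to the core, so that $F^{*\prime}F^*/n\to qI$. We have shown that

$$\text{the rows of }Z_c-F^*F^{*\prime}\text{ indexed by }I_g\text{ have Frobenius norm }o_P(n). \tag{S.11}$$

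*Step 4: identifying the cluster.* If two core members do not share a cluster $h\ge1$, their entry of $Z_c$ is zero. By (S.11), the sum of $(f_i'f_j)^2$ over such pairs is $o_P(n^2)$. Since $f_1'f_2$ has no atom at zero, there are $o_P(n^2)$ such pairs. So one cluster $h(g)$ contains all but $o_P(n)$ members of the core.

Split $V_{h(g)}=V_{\rm in}+V_{\rm out}$ into its rows inside and outside $I_g$. By (S.11), both $V_{\rm in}V_{\rm in}'-F^*F^{*\prime}$ and $V_{\rm in}V_{\rm out}'$ have Frobenius norm $o_P(n)$. Since $F^{*\prime}F^*/n\to qI$, we obtain $V_{\rm in}=F^*O_g'+o_P(\sqrt n)$ for an orthogonal $O_g$, and then $V_{\rm out}=o_P(\sqrt n)$.

Uniformly over $h\ne h(g)$, the $I_g\times I_g$ block of $V_hV_h'$ has Frobenius norm $o_P(n)$. Hence $\|V_h'F_g\|_F^2=\langle V_hV_h',F_gF_g'\rangle=o_P(n^2)$. This proves (S.8). ∎

*Lower bound in Theorem 2.* Match each cluster $h$ to the group, if there is one, that carries more than half of $\|V_h\|_F^2$. By Lemma 5, $h(g)$ is matched to $g$ for all but $o_P(G)$ groups. The map $g\mapsto h(g)$ is injective on these groups, so the accuracy is at least $S_K\{t(\bar a)\}-o_P(1)$. Let $\eta\to0$. For $a<a_K$, there is nothing to prove. ∎

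**Lemma 6.** *Let $V_1,\dots,V_G$ be computed from the main sample. Suppose each has at most $2n$ nonzero rows and satisfies $\|V_h\|_F^2\le2Kn$, and that (S.8) holds with $q>\eta$. Put $t=2(1+\eta)/(aq)$. Then*

$$z(x_0)=\sqrt q\,O_{g_0}f_0\,1\{\|f_0\|^2>t\}+o_P(1),$$

*and $\mathbb P\{z(x_0)\ne0,\ \hat h(x_0)\ne h(g_0)\}\to0$.*

*Proof.* Write $V_h'Xx_0=V_h'\Xi\mu_0+V_h'U\mu_0+V_h'Xu_0$. By (S.7), the first term is $\theta V_h'F_{g_0}f_0+o_P(\theta n)$, uniformly in $h$.

There are $e^{O(nL)}$ sets $T$ of at most $2n$ observations. A chi-squared tail bound gives $\max_T\|U_T\mu_0\|=O_P(\sqrt{\theta nL})$. The second term therefore contributes $O_P(\sqrt{L/\theta})=o_P(1)$ to $z_h$, uniformly in $h$.

The third term is conditionally normal. By (S.1), $\max_T\|U_T\Sigma_u^{1/2}\|^2\le\{1+o_P(1)\}p$. By (S.7), $\|\Xi'V_h\|^2\le C\theta n\|V_h\|^2=o(p)\|V_h\|^2$. So its contribution to $z_h$ has covariance at most $\{1+o_P(1)\}I/\tau$. This contribution is $o_P(1)$ for $h=h(g_0)$, and its largest squared norm over the $G$ clusters is at most $2/a+o_P(1)$.

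By (S.8), $z_{h(g_0)}=\sqrt qO_{g_0}f_0+o_P(1)$, while all other $\|z_h\|^2$ are at most $2/a+o_P(1)$. The threshold in (3.2) tends to $2(1+\eta)/a=qt$, and the result follows. ∎

*Upper bounds in Theorem 1.* First take $a>a_K$ in (c), with $\eta$ small. If cluster $h$ is matched to $g$, let $w_h$ be the net point nearest to $O_g\gamma_g/\sqrt q$. Let $\alpha$ be the net point nearest to $\beta$. Since $\mathbb E(\mu_0'\beta)^2=K\omega\|\beta\|^2\to0$, Lemmas 5 and 6 show that the resulting function (3.3), evaluated at $x_0$, equals

$$u_0'\beta+f_0'\gamma_{g_0}1\{\|f_0\|^2>t\}+o_P(1). \tag{S.12}$$

Clipping is a contraction. By bounded convergence, the clipped squared loss of this function has mean at most $\sigma^2+1-S_{K+2}(t)+o(1)$.

The logarithm of the size of the class (3.3) is $O\{N\rho\log(1/\rho)\}=o(N_1)$. Apply Hoeffding's inequality conditionally on the loadings and the main sample. It shows that the selected function satisfies the same bound. Removing the clipping of $y_0$ changes the bound by an amount that vanishes as $\eta\to0$, uniformly over the parameters. Finally, $S_{K+2}(t)=q(\bar a)\to q(a)$ as $\eta\to0$.

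For $a<a_K$, use the net points nearest to $w_h=0$. The bounds in the proof of Lemma 6 give $z(x_0)=O_P(1)$ without (S.8), so (S.12) holds with $t=\infty$. This proves (c).

For (b), let $V_g$ be $\sqrt n$ times the leading $K$ orthonormal eigenvectors of the Gram matrix of group $g$, padded with zero rows. By (S.1) and (S.7), this Gram matrix is ${\rm tr}(\Sigma_u)I+\theta F_gF_g'$ on $I_g\times I_g$, up to a spectral error

$$o(\theta n)+O_P(n\sqrt\theta+\sqrt{pn})=o_P(\theta n).$$

The Davis–Kahan theorem gives (S.8) with $q=1$ and $h(g)=g$. The preceding argument applies with $t=2(1+\eta)/a$.

For (a), select $\alpha$ among the predictors $x'\alpha+x'b_g$, where $g$ is the observed label and $b_g$ is computed from the main sample. Theorem 3(a) gives (S.12) with $t=0$. ∎

### S4. Proof of Theorem 3

(a) Let $\bar b_g=\mathbb E(b_g\mid\Lambda)=\theta^{-1}(\Lambda_g'\gamma_g+\Sigma_u\beta)$ and $\Sigma_g=\Lambda_g'\Lambda_g+\Sigma_u$. Gaussian fourth moments give

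$$\mathbb E\{y_1^2(x_1'x_0)^2\mid g_0,g_1\}\le C\,\mathbb E\{{\rm tr}(\Sigma_{g_0}\Sigma_{g_1})\mid g_0,g_1\}\le C(\theta^21\{g_0=g_1\}+p).$$

The training observations are independent given $\Lambda$. Hence the variance terms for $b_{g_0}$ and $b$ are at most $C(1/n+1/\tau)$ and $C(1/n+G/\tau)$, respectively.

For the bias, with $g=g_0$,

$$x_0'\bar b_g-f_0'\gamma_g=f_0'(\theta^{-1}\Lambda_g\Lambda_g'-I)\gamma_g+\theta^{-1}f_0'\Lambda_g\Sigma_u\beta+u_0'\bar b_g.$$

This has second moment $O(1/\theta)$. The global predictor has the additional term $x_0'\sum_{g\ne g_0}\bar b_g$. Given $g_0$, its two factors are independent, and $\|{\rm cov}(x_0)\|\le K+M$. Its second moment is therefore $O(G/\theta+G^2/\theta^2)$.

(b) Use the parameters of Section S2 and reveal $\mathcal D_+$. By (S.5), $\mathbb E\|m_g\|^2\le\min(\tau,\theta)\|v\|^2$. When $g_0$ is also observed, ${\rm KL}(P_v\|P_{-v})\le2\tau\|v\|^2$. Use $1-{\rm TV}\ge e^{-{\rm KL}}/2$ and integrate (S.6) over $\|v\|\le1$. This gives the bound on $R_{\rm lab}$.

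For the global model, take $v=e_1$ and put $\bar m=G^{-1}\sum_gm_g$. For any coefficient vector $b$, the excess loss is $G^{-1}\sum_g\|\Lambda_gb-e_1\|^2+\|b\|^2$. By Jensen's inequality, its mean given $\mathcal D_+$ and $Y$ is at least

$$(\bar m'b-1)^2+\|b\|^2\ge(1+\|\bar m\|^2)^{-1}.$$

By (S.5), $\mathbb E\|\bar m\|^2\le\min(\tau,\theta)/G$. Another application of Jensen's inequality finishes the proof. ∎

### S5. Proof of Theorem 4

We use Theorem 2.2 of Schramm and Wein (2022). Suppose a random vector $\mu$ is observed with independent standard normal noise, and $\mu$ and a scalar target $w$ have finite moments of all orders. Then every polynomial of degree at most $D$ has mean squared error at least

$$\mathbb Ew^2-\sum_{k=0}^D\frac1{k!}\sum_{j_1,\dots,j_k}{\rm cum}(w,\mu_{j_1},\dots,\mu_{j_k})^2. \tag{S.13}$$

Apply this conditionally on $F$ and $Y$, with $w=f_{01}$ and $\mu=(\mu_0,\dots,\mu_N)$. To evaluate the cumulants, we condition on the latent variables, as in Even, Giraud and Verzelen (2025). Extend $Z$ to include the index $0$. Given $f_0$ and the labels, $\mu$ is centered normal with covariance $\omega Z\otimes I_p$.

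The terms with $k=0$ or $k$ odd therefore vanish. For $k=2d$, the cumulant is a sum over the $(2d-1)!!$ pairings of the indices. A pairing contributes only if paired indices share a column. It then contributes $\omega^d{\rm cum}(w,Z_{E_1},\dots,Z_{E_d})$, where $E_1,\dots,E_d$ are the pairs of rows. By the triangle inequality and $\{(2d-1)!!\}^2\le(2d)!$, the term $k=2d$ of (S.13) is at most

$$(\tau/n)^d\sum_{E_1,\dots,E_d\in\{0,\dots,N\}^2}{\rm cum}(w,Z_{E_1},\dots,Z_{E_d})^2. \tag{S.14}$$

View the $E_j$ as edges. By independence, a cumulant vanishes unless these edges form a connected graph containing vertex $0$. Suppose the graph has $l\le d$ other vertices. There are at most $N^l(d+1)^{2d}$ such edge sequences.

Expand the cumulant as a sum over partitions of products of moments. The absolute values of the coefficients sum to at most $(d+1)^{d+1}$. All edges in one block join equal labels with probability $G^{-j}$, where $j$ is the number of edges in a spanning forest of the block. By connectivity, these numbers sum to at least $l$ over the blocks.

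Bound each inner product of factors by the product of their norms, and apply Hölder's inequality. After averaging over $F$, the squared cumulant is at most

$$G^{-2l}(d+1)^{2d+2}\,\mathbb E\|f\|^{4d+2}\le G^{-2l}(C_1d^4)^d.$$

Since $N/G^2=n/G$, the mean of (S.14) is at most $\zeta^d$, where $\zeta=C_2D^6\tau/\min(n,G)$. If $\zeta\le1/2$, the sum over $d\ge1$ is at most $2\zeta$, so the excess risk is at least $1-2\zeta$. If $\zeta>1/2$, this bound is trivial. ∎

## References

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *Advances in Neural Information Processing Systems* **35**.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory* **64**, 4872–4894.

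Barbier, J., Macris, N. and Rush, C. (2020). All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. *Advances in Neural Information Processing Systems* **33**.

Bunea, F., Strimas-Mackey, S. and Wegkamp, M. (2022). Interpolating predictors in high-dimensional factor regression. *Journal of Machine Learning Research* **23**.

Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering. Preprint.

Gu, Y., Liao, K. and Cai, T. (2026). Unveiling invariant and transferable latent factors across heterogeneous environments via ATLAS. arXiv:2607.18209.

Heckel, R. and Bölcskei, H. (2015). Robust subspace clustering via thresholding. *IEEE Transactions on Information Theory* **61**, 6320–6342.

Lesieur, T., De Bacco, C., Banks, J., Krzakala, F., Moore, C. and Zdeborová, L. (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. In *54th Annual Allerton Conference on Communication, Control, and Computing*.

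Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: The non-symmetric case. arXiv:1702.00473.

Mo, W., Tang, W., Xue, S., Liu, Y. and Zhu, J. (2024). Minimax regret learning for data with heterogeneous subgroups. arXiv:2405.01709.

Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. *Advances in Neural Information Processing Systems* **33**.

Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory* **65**, 2252–2283.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics* **50**, 1833–1858.

Soltanolkotabi, M., Elhamifar, E. and Candès, E. J. (2014). Robust subspace clustering. *The Annals of Statistics* **42**, 669–699.

Tipping, M. E. and Bishop, C. M. (1999). Mixtures of probabilistic principal component analyzers. *Neural Computation* **11**, 443–482.

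Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Wang, P., Li, Q., Shen, D. and Liu, Y. (2023). High-dimensional factor regression for heterogeneous subpopulations. *Statistica Sinica* **33**, 27–53.
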